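# A Layerwise Law for Neural Collapse in Bayesian Deep Linear Networks with Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Class structure sharpens from layer to layer in trained networks, at a pace that theory should be able to compute. For deep linear networks, Gawade et al. derived a geometric law for within-class variability (NC1) from saddle-point equations, assuming an exchangeable input kernel. We remove both the symmetry assumption and the saddle-point approximation. For a single network drawn from the exact posterior of any loss, we prove a closed-form law for NC1–NC3 in terms of the inputs and the network outputs, at finite depth $L$, width $N$ and sample size $P$. For $L\lesssim N$ and under mild conditions, its error is of order $\sqrt{L/N}$, which is optimal. The law answers a question left open by Gawade et al.: posterior samples depart from their depth–width formula once $LP/N$ is of order one. For $L\gg N$ the decay is geometric, but with a different exponent, which we determine exactly.

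## 1 Introduction

Late in training, the features of a classifier contract onto their class means (NC1), the centered means approach a regular simplex (NC2), and the classifier aligns with them (NC3). This is known as neural collapse (NC) [1], and it builds up gradually across layers [2, 3]. In deep linear networks, geometric decay of NC1 follows from assumptions on the inputs and the trained weights [4]. Gawade et al. [5] derived such a decay from the maximum a posteriori (MAP) kernel equations of [6]. For $C$ classes, an exchangeable input kernel and $\tau=L/N$, they obtain

$$\mathrm{NC}_1^{(L)}/\mathrm{NC}_1^{(0)}\to\exp[-W_0(\mu\tau e^{C\tau})],\tag{1}$$

where $W_0$ is the Lambert function and $\mu$ depends on the data and the prior. They leave open the case of general input kernels, and whether posterior samples obey Eq. (1) beyond $LP/N\ll1$.

The closest other work is that of Li and Sompolinsky [7], who compute the posterior *mean* kernels for general data by a saddle-point argument at fixed depth and $P\propto N$. Our fixed-point equation (5), and the low-rank form of Eq. (6), are theirs. Zavatone-Veth and Pehlevan [8] express the mean kernel of the first layer as an exact scale mixture. Rigorous results at finite width or growing depth describe the evidence and the predictions [9–12], and [13] studies collapse in Bayesian networks by mean-field theory. To our knowledge, no earlier result controls the hidden kernels of an individual posterior sample uniformly in depth and data. This paper provides:

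- an exact recursion for the joint posterior law of all hidden kernels (Proposition 1);
- a non-asymptotic law for these kernels, and hence for NC1–NC3, for arbitrary inputs and losses (Theorem 1, Corollary 1), with a matching lower bound on the fluctuations (Proposition 2);
- the laws that replace Eq. (1) for $LP\asymp N$ and for $L\gg N$ (Corollaries 2 and 3).

## 2 Feature kernels of posterior samples

We use the model of [5]. There are $C\ge2$ classes of $n\ge2$ samples, with inputs $X\in\mathbb R^{P\times d_0}$ and one-hot targets $Y$. The network is $h^{(0)}=W^{(0)}x+b^{(0)}$ and $h^{(l)}=W^{(l)}h^{(l-1)}+b^{(l)}$ for $l=1,\dots,L$, with hidden width $N>C$ and $h^{(L)}\in\mathbb R^C$. Under the prior, all entries are independent centered Gaussians, of variance $g_0/d_0$ in $W^{(0)}$, $g_l/N$ in $W^{(l)}$ and $g_b\ge0$ in the biases. The input kernel is $K^{(0)}=(g_0/d_0)XX^\top+g_b\mathbf 1\mathbf 1^\top$. The kernel $K^{(l)}$ is $g_l/N$ times the Gram matrix of the features $h^{(l-1)}$, plus $g_b\mathbf 1\mathbf 1^\top$.

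Let $F\in\mathbb R^{P\times C}$ be the outputs on the training set. A likelihood depends on the parameters only through $F$, so the posterior conditioned on $F$ is the same for every loss and temperature. **All probabilities below are conditional on $F$.** For Gaussian noise of variance $\kappa\downarrow0$, the limit considered in Eq. (1), $F$ is the least-squares fit of $Y$. In particular, $F=Y$ if $K^{(0)}\succ0$ (App. A).

Let $H$ and $H_C$ be the centering matrices in dimensions $P$ and $C$. Put $J=I$ if $g_b=0$ and $J=H$ otherwise. With $G_l=\prod_{m=1}^lg_m$, define

$$K_l=JK^{(l)}J/G_l,\qquad \Phi=JF/\sqrt{G_L},\qquad p=\operatorname{rank}K_0,\qquad M=\Phi^\top K_0^\dagger\Phi .$$

We assume that $M\succ0$ or $p\le N-C$. The classifier acting on layer $l$ is, after normalization, $U_l=W^{(L)}\cdots W^{(l)}/\sqrt{g_l\cdots g_L}$. We write $Q_{L+1-l}=U_lU_l^\top$ and $Q_0=I_C$.

With $P_W=I-YY^\top/n$, $P_B=H-P_W$ and $\widetilde S=H_CY^\top/n$, the observables are

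$$\mathrm{NC}_1^{(l)}=\frac{\operatorname{Tr}(P_WK_l)}{\operatorname{Tr}(P_BK_l)},\qquad
\mathrm{NC}_3^{(l)}=1-\frac1C\sum_{j=1}^C\frac{(\widetilde S\Phi H_C)_{jj}}{\sqrt{N(H_CQ_{L+1-l}H_C)_{jj}(\widetilde SK_l\widetilde S^\top)_{jj}}},\tag{2}$$

and $\mathrm{NC}_2^{(l)}$, the Frobenius distance between the cosine matrix of $\widetilde SK_l\widetilde S^\top$ and $\frac C{C-1}H_C$. NC1 and NC2 are those of [5]. The summand in NC3 is the cosine between the $j$th centered class mean and the $j$th centered row of $U_l$ (App. A). It thus uses the network's own classifier, as in [1], rather than a ridge readout. We assume that $\operatorname{Tr}(P_WK_0)$ and the centered input class means are nonzero.

If $g_b>0$, let $x_*$ be the point of smallest norm in the affine hull of the inputs. Let $\beta$ be the network output at $x_*$, which is determined by $F$, and set

$$\Sigma_0=\frac{g_0G_L}{d_0}\|x_*\|^2Q_L+g_b\sum_{l=0}^L\frac{G_L}{G_l}Q_{L-l},\qquad w_0=\frac{e^{-\beta^\top\Sigma_0^{-1}\beta/2}}{\sqrt{\det\Sigma_0}},\qquad\gamma=1+\frac{\|\beta\|^2}{g_b}.$$

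If $g_b=0$, set $w_0=\gamma=1$. We denote by $\mathcal W(S,k)$ the possibly singular Wishart law with scale $S$ and $k$ degrees of freedom.

**Proposition 1 (Posterior recursion).** *Given $F$, the law of $Q=(Q_k)_{k\le L}$ is that of the Markov chain $Q_k\sim\mathcal W(Q_{k-1}/N,N)$, reweighted by*

$$w_0\,(\det Q_L)^{-p/2}\exp\big[-\tfrac12\operatorname{Tr}(MQ_L^{-1})\big].\tag{3}$$

*Given $F$ and $Q$, the kernels form the Markov chain*

$$K_l\sim\mathcal W(K_{l-1}/N,\,N-C)+\tfrac1N\Phi Q_{L+1-l}^{-1}\Phi^\top .\tag{4}$$

In each layer, $C$ directions carry the outputs and the other $N-C$ behave as under the prior. Without biases, the mixture behind Eq. (3) is known from [8, 10], and the mean of Eq. (4) at $l=1$ from [8].

## 3 Layerwise law for deep linear networks with an arbitrary input kernel

Let $\mu_1\le\dots\le\mu_C$ be the eigenvalues of $M$, with orthonormal eigenvectors $e_i$, and put $\phi_i=\Phi e_i$. Define $t_i$ as the unique positive solution of

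$$Nt_i=N-p+r_i,\qquad r_i=\mu_it_i^{-L}.\tag{5}$$

Both $t_i$ and $r_i$ are nondecreasing in $i$. Let $T=\sum_it_ie_ie_i^\top$ and, with $\psi$ the digamma function,

$$t_W=\tfrac2N\exp\psi\big(\tfrac{N-C}2\big)=1-\tfrac{C+1}N+O(N^{-2}).$$

The predicted kernels are

$$\bar K_l=t_W^{\,l}\Big(K_0+\sum_{i=1}^Ca_i^{(l)}\phi_i\phi_i^\top\Big),\qquad a_i^{(l)}=\frac1N\sum_{m=1}^l\frac{t_i^{\,m-1-L}}{t_W^{\,m}}=\frac{(t_i/t_W)^l-1}{Nt_i^L(t_i-t_W)}.\tag{6}$$

The error depends on the effective width $N_*=N\min\{1,t_1\}$, on $\tau_*=L/N_*$, and on

$$\omega=\begin{cases}\min\{\tau_*,\ \sqrt{\tau_*}+\Lambda\},&g_b=0,\\ \gamma^2\tau_*,&g_b>0,\end{cases}\qquad\Lambda=\log(2+r_C+1/r_1)\in(0,\infty].$$

**Theorem 1 (Layerwise law under the exact posterior).** *There is a constant $c$, depending only on $C$, such that the following holds whenever $N_*\ge c\gamma$. For any $P\times P$ matrix $A\succeq0$ and any $u\ge1$, with probability at least $1-e^{-u}$,*

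$$e^{-\varepsilon}\operatorname{Tr}(A\bar K_l)\le\operatorname{Tr}(AK_l)\le e^{\varepsilon}\operatorname{Tr}(A\bar K_l),\qquad e^{-\varepsilon}T^l\preceq Q_l\preceq e^{\varepsilon}T^l,$$

*simultaneously for $l=0,\dots,L$, where*

$$\varepsilon=c\big(\sqrt{\tau_*(u+\omega)}+u/N_*\big).$$

Eq. (5) gives $t_1\ge1-p/N$ and $t_1\ge\min\{1,(\mu_1/p)^{1/L}\}$. Hence $N_*\ge N/2$ whenever $p\le N/2$, and also for arbitrarily large $p$ if $\mu_1\ge2^{-L}p$. In either case $\varepsilon=O(\sqrt{L/N})$ for $L\lesssim N$ and bounded $u$ and $\gamma$, however ill-conditioned the data are. The error is multiplicative, so the law remains informative when NC1 is exponentially small.

**Corollary 1 (NC1–NC3).** *Assume $N_*\ge c\gamma$, and define $\overline{\mathrm{NC}}{}_i^{(l)}$ by substituting $\bar K_l$ for $K_l$ and $T^k$ for $Q_k$. With probability at least $1-2e^{-u}$, $\mathrm{NC}_1^{(l)}$ is within a factor $e^{2\varepsilon}$ of $\overline{\mathrm{NC}}{}_1^{(l)}$ for all $l$. For $F=Y$,*

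$$\frac{\mathrm{NC}_1^{(0)}}{\overline{\mathrm{NC}}{}_1^{(l)}}=1+\sum_{i=1}^C\frac{\|P_B\phi_i\|^2}{\operatorname{Tr}(P_BK_0)}\,\frac{(t_i/t_W)^l-1}{Nt_i^L(t_i-t_W)}.\tag{7}$$

*If $\varepsilon\le1$, then for each $l\ge1$ and $i=2,3$ we have $|\mathrm{NC}_i^{(l)}-\overline{\mathrm{NC}}{}_i^{(l)}|\le c\varepsilon$ with probability at least $1-ce^{-u}$.*

**Comparison with the MAP kernels.** For $g_b=\kappa=0$ and any $K^{(0)}\succ0$, every positive definite solution of the MAP equations is given by Eqs. (5) and (6), with $p$ replaced by $C$ and $t_W$ by $1-C/N$ (App. E). Both replacements matter.

Consider first an exchangeable kernel, $K^{(0)}=\lambda_E\mathbf 1\mathbf 1^\top/P+\lambda_BP_B+\lambda_WP_W$. The $C-1$ contributing terms of Eq. (7) then share the values $t$, $r$ and $\mu=n/(\lambda_BG_L)$, and its right-hand side is

$$1+\frac r{N(t-t_W)}\Big[\Big(\frac t{t_W}\Big)^l-1\Big].\tag{8}$$

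In the MAP theory $N(t-t_W)=r$, and Eq. (8) is the geometric law of [5, Theorem 1]. Under the posterior, $N(t-t_W)=r-p+C+1+O(1/N)$, so the profile depends on the sample size and is in general not geometric.

**Corollary 2 (Depth–width–sample law).** *Let $K^{(0)}\succ0$ be exchangeable and $F=Y$, with $C$ and $g_b$ fixed. Suppose that $L\to\infty$, $L/N\to0$, $LP/N\to\alpha\in[0,\infty)$, $\mu L/N\to\delta\in(0,\infty)$ and $l/L\to s$. Then, in probability,*

$$\frac{\mathrm{NC}_1^{(0)}}{\mathrm{NC}_1^{(l)}}\to1+(y+\alpha)\frac{e^{sy}-1}y,\qquad y=W_0(\delta e^\alpha)-\alpha,$$

*where the fraction on the right equals $s$ at $y=0$. At $s=1$, the limit agrees with Eq. (1) if and only if $\alpha=0$.*

For $\alpha=\delta$, NC1 decays harmonically, as $1/(1+\alpha s)$. At $\alpha=\delta=10$ the final compression is $1/11$, whereas Eq. (1) gives about $0.17$. An equation of the same form as that for $y$ governs the single-output evidence in [9].

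**Corollary 3 (Collapse at large depth).** *Fix any $K^{(0)}\succ0$. Let $F=Y$, $g_b=0$ and $g_l=g$ for $l\ge1$.*

*(a) Let $N\ge c$ and $\tau=L/N\to\infty$. Suppose that $g=1$, or that $N$ and $g\le2$ are fixed with $g(N-P)<N$. Then*

$$\max_{l\le L}\Big|\log\mathrm{NC}_1^{(l)}-l\min\{0,\log(g\,t_W)\}\Big|=O_{\mathbb P}(\tau^{3/4}).$$

*(b) If $g<1$ is fixed and $\log N\ll L\ll N$, then $(\mathrm{NC}_1^{(L)},\mathrm{NC}_2^{(L)},\mathrm{NC}_3^{(L)})\to(0,\,0,\,1-\sqrt{1-g})$ in probability.*

The exponent in (a) does not depend on the data. It vanishes at the threshold $g=1/t_W$, which lies inside the range covered. Here $\frac12\log t_W$ is the classical top Lyapunov exponent of Gaussian matrices of size $N-C$ [14]. For $g=1$ and large $N$, part (a) gives $\log\mathrm{NC}_1^{(L)}\sim-(C+1)\tau$, whereas Eq. (1) gives $-C\tau$. Part (b) shows that depth produces a simplex from asymmetric data, while the alignment stays incomplete.

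**Proposition 2 (Fluctuations).** *Fix data with $K^{(0)}\succ0$, as well as $g_b$, $G_L$ and $\tau_0>0$, and let $F=Y$. There is $c_1>0$ such that, for all large $N$, all $1\le L\le\tau_0N$ and all $x\in\mathbb R$,*

$$\mathbb P\big(|\log\mathrm{NC}_1^{(L)}-x|\ge c_1\sqrt{L/N}\big)\ge c_1 .$$

No deterministic prediction can therefore improve the order of the error in Theorem 1 for $L\lesssim N$. In the limit at fixed $\tau>0$ considered in [5], the NC1 of a posterior sample does not converge to a constant.

## 4 Discussion

Under the exact posterior, the layerwise profile of collapse is set by the spectrum of a $C\times C$ matrix and by the rank of the data, while $L/N$ sets the size of the fluctuations around it. The geometric law of [5] is correct for the MAP equations, and Corollaries 2 and 3 show where posterior samples depart from it.

Several limitations remain. At positive temperature our law is expressed through the sampled outputs $F$, whose distribution we do not compute. The constants are not optimized in $C$, and we do not claim that the exponent $3/4$ is sharp. With biases and exact one-hot outputs we have $\mu_1=0$, so the theorem needs $N-p$ to be large. Finally, Eq. (4) relies on linearity.

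## A Derivation of the posterior recursion

This appendix proves Proposition 1. Put $\Omega_1=\sqrt{d_0/(g_0N)}\,W^{(0)}$ and $\Omega_{l+1}=W^{(l)}/\sqrt{g_l}$, so that all entries have prior variance $1/N$. Let $Z_0=\sqrt{g_0/d_0}\,X^\top J$, $Z_l=\Omega_lZ_{l-1}$ and $U_0=U_1\Omega_1$. Multiplication by $J$ removes the biases, so for $1\le l\le L$,

$$K_l=Z_l^\top Z_l,\qquad U_{l-1}=U_l\Omega_l,\qquad\sqrt N\,U_lZ_l=\Phi^\top .$$

The centered class means are proportional to the columns of $Z_l\widetilde S^\top$, which gives the cosines in Eq. (2).

**The kernels.** Almost surely $U_l$ has rank $C$. Let the rows of $O_l\in\mathbb R^{(N-C)\times N}$ be an orthonormal basis of its null space, chosen measurably from $U_l$, and let $\Xi_l=O_l\Omega_l$.

Under the prior, reveal $\Omega_{L+1},\dots,\Omega_1$ in this order. Given the matrices revealed before $\Omega_l$, the Gaussian matrices $U_l\Omega_l$ and $\Xi_l$ are independent. The law of the first depends only on $U_l$, and the second has independent $\mathcal N(0,1/N)$ entries. Hence $\Xi_1,\dots,\Xi_L$ are independent of each other and of $\mathcal U=(U_0,\dots,U_L,b^{(0)},\dots,b^{(L)})$. Both $F$ and $Q$ are functions of $\mathcal U$.

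Since $I=O_l^\top O_l+U_l^\top Q_{L+1-l}^{-1}U_l$,

$$K_l=Z_{l-1}^\top\Xi_l^\top\Xi_lZ_{l-1}+\tfrac1N\Phi Q_{L+1-l}^{-1}\Phi^\top .$$

Moreover $\Omega_m=U_m^\dagger U_{m-1}+O_m^\top\Xi_m$, so $Z_{l-1}$ is a function of $\mathcal U$ and $\Xi_1,\dots,\Xi_{l-1}$. This proves Eq. (4) given $\mathcal U$. The resulting law depends on $\mathcal U$ only through $(F,Q)$, so Eq. (4) also holds given $(F,Q)$.

**The classifiers.** The relation $U_{l-1}=U_l\Omega_l$ shows that $Q$ is the stated Wishart chain under the prior. Given $U_1,\dots,U_L$, the matrix $\Phi$ is centered Gaussian with covariance $K_0\otimes Q_L$. Its density on its support is proportional to Eq. (3) without $w_0$.

If $g_b>0$, then $HXx_*=0$ by the choice of $x_*$. Thus $\beta$ is conditionally independent of $\Phi$, with law $\mathcal N(0,\Sigma_0)$. Since $\beta$ is an affine combination of the rows of $F$, the pair $(\Phi,\beta)$ and $F$ determine each other. Bayes' rule gives Eq. (3). ∎

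**Vanishing noise.** We have $w_0\le g_b^{-C/2}$ when $g_b>0$. If $M\succ0$, the weight (3) is bounded, locally uniformly in $F$. If $p\le N-C$, it is at most a multiple of $(\det Q_L)^{-p/2}$. This is integrable, because $\det Q_L$ is a product of independent scaled $\chi^2$ variables with more than $p$ degrees of freedom.

By dominated convergence, the prior density of $F$ is positive and continuous near such a point, and the conditional law of the chains is weakly continuous there. Let $F_*$ be the orthogonal projection of $Y$ onto the attainable outputs, and suppose that it satisfies our standing assumption. The Gaussian likelihood is proportional to $\exp(-\|F-F_*\|_F^2/2\kappa)$. As $\kappa\downarrow0$, the posterior of the chains therefore converges weakly to their law given $F=F_*$.

## B Proof of Theorem 1

The main task is to show that $Q_k\approx T^k$. The weight (3) can pin the end of the chain arbitrarily tightly and far from its typical prior values. We therefore construct a reference measure $\nu$ that already contains the pinning (App. B.2), prove concentration under $\nu$ (Apps. B.3 and B.4), and compare $\nu$ with the posterior (App. B.5). App. B.6 transfers the result to the kernels.

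Throughout, $c$ denotes constants that depend only on $C$ and may change from line to line. The prior of $Q$ is rotation invariant, so we take $M$ and $T$ to be diagonal.

### B.1 Preliminaries

Call a random variable $V\ge0$ *controlled* if $\mathbb Ee^{\lambda V}\le c\,e^{c\lambda^2\tau_*}$ for $0\le\lambda\le N_*/c$. By Hölder's inequality, a sum of at most $c$ controlled variables is controlled. Chernoff's bound at $\lambda=\min\{\sqrt{u/\tau_*},N_*/c\}$ and Jensen's inequality at $\lambda=\tau_*^{-1/2}\le\sqrt{N_*}$ give

$$\mathbb P\big(V>c(\sqrt{\tau_*u}+u/N_*)\big)\le e^{-u}\quad(u\ge1),\qquad\mathbb EV\le c\sqrt{\tau_*}.\tag{9}$$

Let $\pi_a$ be the law of $\log(\chi^2_{2a}/N)$. Its density is proportional to $\exp(ax-Ne^x/2)$ and is log-concave. Its mean is $\theta(a)=\psi(a)+\log(2/N)$ and its variance is $\psi'(a)$. We use the standard bounds $\log(a-1)<\psi(a)<\log a$ and $\psi'(a)\le2/a$ for $a>1$.

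Let $a\ge N_*/4$, let $x_1,x_2,\dots$ be independent with law $\pi_a$, and put $S_k=\sum_{m\le k}(x_m-\theta(a))$. For $|\lambda|\le a/2$,

$$\log\mathbb Ee^{\lambda S_1}=\log\Gamma(a+\lambda)-\log\Gamma(a)-\lambda\psi(a)\le2\lambda^2/a .$$

Doob's $L^2$ inequality, applied to $e^{\pm\lambda S_k/2}$, shows that

$$\max_{k\le L}|S_k|\ \text{ is controlled.}\tag{10}$$

We also use the following fact [15, Section 5]. A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $c_0$ on $[-c_0,c_0]$, for a universal $c_0>0$.

### B.2 Reference measure

We start from the Bartlett representation of the prior, as in [10, 11]. Write $Q_k=\Gamma_k\Gamma_k^\top$ with $\Gamma_k=B_1\cdots B_k$. The $B_k$ are independent lower triangular matrices with positive diagonal and independent entries, $N(B_k)_{jj}^2\sim\chi^2_{N-j+1}$ and $(B_k)_{ij}\sim\mathcal N(0,1/N)$ for $i>j$.

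Let $\Gamma_{k,j}$ and $T_j$ be the blocks of $\Gamma_k$ and $T$ with indices at least $j$. Put $Q_{k,j}=\Gamma_{k,j}\Gamma_{k,j}^\top$ and $q_{k,j}=(\Gamma_k)_{jj}^2$. For $j<C$, define $v_{k,j}\in\mathbb R^{C-j}$ by

$$\Gamma_{k,j}=\begin{pmatrix}1&0\\v_{k,j}&I\end{pmatrix}\begin{pmatrix}\sqrt{q_{k,j}}&0\\0&\Gamma_{k,j+1}\end{pmatrix}.\tag{11}$$

Block multiplication gives $v_{0,j}=0$ and

$$v_{k,j}-v_{k-1,j}=\Gamma_{k-1,j+1}(B_k)_{>j,\,j}\big/\sqrt{q_{k,j}} .$$

Let $\mathcal F_j$ be generated by the diagonals of all $B_k$ and by their columns of index greater than $j$. Given $\mathcal F_j$, these increments are independent centered Gaussians with covariances $Q_{k-1,j+1}/(Nq_{k,j})$. Denote the sum of the covariances over $k=1,\dots,L$ by $\Sigma_j$.

Inverting Eq. (11) gives $(Q_L^{-1})_{jj}=q_{L,j}^{-1}+v_{L,j}^\top Q_{L,j+1}^{-1}v_{L,j}$, with no second term for $j=C$. The weight (3) thus factorizes as

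$$w_0\ \prod_{j\le C}q_{L,j}^{-p/2}e^{-\mu_j/(2q_{L,j})}\ \prod_{j<C}\exp\big(-\tfrac{\mu_j}2v_{L,j}^\top Q_{L,j+1}^{-1}v_{L,j}\big).$$

Define $\nu$ in two stages. First draw the sequences $(q_{k,j})_k$ independently, each from its prior reweighted by its factor in the first product. Then, for $j=C-1,\dots,1$, draw $(v_{k,j})_k$ from its prior given $\mathcal F_j$, reweighted by its factor in the second product. The normalizing constants of the second stage are

$$w_j=\det\big(I+\mu_jQ_{L,j+1}^{-1}\Sigma_j\big)^{-1/2}\le1 .$$

Consequently the posterior is proportional to $w\,d\nu$, where $w=\prod_{j=0}^{C-1}w_j$.

For positive definite matrices, let $d(A,A')$ be the least $x$ with $e^{-x}A'\preceq A\preceq e^xA'$. Set

$$\eta_j=\max_k|\log(q_{k,j}/t_j^k)|,\qquad\rho_j=\max_kd(Q_{k,j},T_j^k),\qquad R=\sum_{j\le C}(\eta_j+\rho_j),$$

and $\sigma=\min\{\tau_*,\Lambda\}$.

### B.3 Diagonal entries

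**Lemma 1.** *Under $\nu$, $\eta_j\le c\sigma+V_j$ for a controlled variable $V_j$.*

*Proof.* Drop the index $j$ from $q,t,r,\mu$. Under $\nu$, the increments $x_k=\log(q_k/q_{k-1})$ have density proportional to

$$\exp\Big[\sum_k\Big(\frac{N-j+1-p}2x_k-\frac N2e^{x_k}\Big)-\frac\mu2e^{-\sum_kx_k}\Big].\tag{12}$$

*Centering.* The function $a\mapsto2a-(N-j+1-p)-\mu e^{-L\theta(a)}$ is continuous. By Eq. (5) and the bounds on $\psi$, it is nonpositive at $(Nt-j+1)/2$ and positive at $Nt/2+1$. Let $a$ be a zero between these points, and put $\theta=\theta(a)$ and $r'=\mu e^{-L\theta}$. Then

$$a\ge N_*/4,\qquad|\theta-\log t|\le c/N_*,\qquad r\le r'\le r+C+1 .$$

If $r_1>0$, we also have $L|\theta-\log t|=\log(r'/r)\le c\Lambda$. Hence $L|\theta-\log t|\le c\sigma$, and it remains to control $V_j=\max_k|S_k|$, where $S_k=\sum_{m\le k}(x_m-\theta)$.

*Reduction to intervals.* The law (12) is $\pi_a^{\otimes L}$ reweighted by $\exp[-\frac{r'}2(S_L+e^{-S_L}-1)]$. This weight is unimodal in $S_L$ and maximal at $0$. Writing it as an integral of indicators of its level sets shows that (12) is a mixture of the laws $\pi_a^{\otimes L}(\,\cdot\mid S_L\in I)$, over open intervals $I\ni0$. It suffices to control $V_j$ under these laws, uniformly in $I$.

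*Removing the conditioning.* Under $\pi_a^{\otimes L}$, the sum $S_k$ is centered and log-concave, with standard deviation $s_k=\sqrt{k\psi'(a)}$. The density bounds of App. B.1 give, for $k\le L/2$,

$$\mathbb P(S_L\in I)\ge c^{-1}\min\{1,|I|/s_L\},\qquad\mathbb P(S_L\in I\mid x_1,\dots,x_k)\le\min\{1,|I|/s_{L-k}\}.$$

The law of $(x_1,\dots,x_k)$ given $S_L\in I$ therefore has density at most $c$ with respect to $\pi_a^{\otimes k}$. By exchangeability, the same holds for any block of at most $L/2$ increments. For $L\ge2$, three such blocks cover all increments, and Eq. (10) applies to each.

For $L=1$ there are two cases. If $|I|\le s_1$, then $|S_1|\le s_1\le c\sqrt{\tau_*}$. Otherwise the conditional density is at most $c$, and Eq. (10) applies. ∎

### B.4 Off-diagonal entries

**Lemma 2.** *Under $\nu$, $R\le c\sigma+V$ for a controlled variable $V$.*

*Proof.* Fix $j<C$ and put

$$\tilde v_k=t_j^{k/2}T_{j+1}^{-k/2}v_{k,j},\qquad\zeta_j=e^{-(\rho_{j+1}+\eta_j)/2}\max_k\|\tilde v_k\| .$$

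We first work under the prior given $\mathcal F_j$. For a coordinate $i>j$, the ordering of the eigenvalues gives $\vartheta=\sqrt{t_j/t_i}\le1$. Consider the Gaussian martingale $\mathcal M_k=\sum_{m\le k}\vartheta^m(v_{m,j}-v_{m-1,j})_i$. Its increments have variance

$$\frac{\vartheta^{2m}(Q_{m-1,j+1})_{ii}}{Nq_{m,j}}\le\frac{e^{\rho_{j+1}+\eta_j}}{Nt_i}\le\frac{e^{\rho_{j+1}+\eta_j}}{N_*}.$$

Since $(\tilde v_k)_i=\sum_{m\le k}\vartheta^{k-m}(\mathcal M_m-\mathcal M_{m-1})$, summation by parts gives $|(\tilde v_k)_i|\le2\max_m|\mathcal M_m|$. By Doob's inequality, $\zeta_j$ is controlled under the conditional prior, with nonrandom constants.

Under $\nu$ given $\mathcal F_j$, the path $(v_{k,j})_k$ is again centered Gaussian, with a smaller covariance. Adding an independent centered Gaussian recovers the prior path in law. As $e^{\lambda\zeta_j}$ is convex in the path, Jensen's inequality shows that $\zeta_j$ is controlled under $\nu$ as well.

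By Eq. (11),

$$T_j^{-k/2}Q_{k,j}T_j^{-k/2}=E_k\begin{pmatrix}q_{k,j}/t_j^k&0\\0&T_{j+1}^{-k/2}Q_{k,j+1}T_{j+1}^{-k/2}\end{pmatrix}E_k^\top,\qquad E_k=\begin{pmatrix}1&0\\\tilde v_k&I\end{pmatrix}.$$

Since $\|E_k^{\pm1}\|\le1+\|\tilde v_k\|$,

$$\rho_j\le\eta_j+\rho_{j+1}+2\log\big(1+e^{(\rho_{j+1}+\eta_j)/2}\zeta_j\big)\le2(\eta_j+\rho_{j+1}+\zeta_j).$$

Iterating from $\rho_C=\eta_C$ gives $R\le c(\sum_{j\le C}\eta_j+\sum_{j<C}\zeta_j)$. Lemma 1 completes the proof. ∎

### B.5 Return to the posterior

Let $\bar w_j$ and $\bar w$ be the constants obtained from $w_j$ and $w$ by substituting $T_j^k$ for $Q_{k,j}$ and $t_j^k$ for $q_{k,j}$.

The function $\det(I+A^{-1}A')$ decreases in $A$ and increases in $A'$ in the Loewner order. It grows by a factor of at most $e^{Cx}$ when $A^{-1}A'$ is multiplied by $e^x\ge1$. Hence, for $j\ge1$,

$$|\log(w_j/\bar w_j)|\le\tfrac C2(2\rho_{j+1}+\eta_j),$$

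regardless of the size of $\mu_j$. For $g_b>0$, the substitution moves $\Sigma_0$ by at most $\rho_1$ in the distance $d$, and both matrices dominate $g_bI$. Thus $\log\det\Sigma_0$ changes by at most $C\rho_1$, and $\beta^\top\Sigma_0^{-1}\beta$ by at most $\rho_1\|\beta\|^2/g_b$. Altogether,

$$|\log(w/\bar w)|\le c\gamma R .\tag{13}$$

Let $\mathcal E$ be any event. The Cauchy–Schwarz and Jensen inequalities, with Lemma 2, $\sigma\le\tau_*$ and $N_*\ge c\gamma$, give

$$\mathbb P(\mathcal E)=\frac{\mathbb E_\nu[w\mathbf 1_{\mathcal E}]}{\mathbb E_\nu w}\le\nu(\mathcal E)^{1/2}\big(\mathbb E_\nu e^{2c\gamma R}\big)^{1/2}\,\mathbb E_\nu e^{c\gamma R}\le c\,e^{c\gamma^2\tau_*}\nu(\mathcal E)^{1/2}.$$

For $g_b=0$ there is a second bound. In this case $w\le1$, and

$$\bar w_j^{-2}=\prod_{i>j}\Big(1+\frac{r_j}{Nt_i}\sum_{k=1}^L(t_j/t_i)^{L-k}\Big)\le(1+r_C\tau_*)^C .$$

Note that $\log(1+r_C\tau_*)\le\Lambda+\sqrt{\tau_*}$ and $\sigma\le\Lambda$. Eqs. (9) and (13) and Jensen's inequality then give

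$$\mathbb P(\mathcal E)\le\nu(\mathcal E)\,\bar w^{-1}e^{c\,\mathbb E_\nu R}\le e^{c(\sqrt{\tau_*}+\Lambda)}\nu(\mathcal E).$$

In all cases, therefore, $\mathbb P(\mathcal E)\le ce^{c\omega}\nu(\mathcal E)^{1/2}$. Apply Eq. (9) under $\nu$ with $c(u+\omega)$ in place of $u$. With posterior probability at least $1-e^{-u}/2$,

$$\rho_1\le R\le c\Big(\sigma+\sqrt{\tau_*(u+\omega)}+\frac{u+\omega}{N_*}\Big).$$

We have $\sigma\le\min\{\tau_*,\omega\}$ and $\omega\le N_*^2\tau_*$, so both $\sigma$ and $\omega/N_*$ are at most $\sqrt{\tau_*\omega}$. Thus $\rho_1\le\varepsilon/2$ if the constant in $\varepsilon$ is large enough. Since $Q_{k,1}=Q_k$, this proves the claim about $Q$.

### B.6 Concentration of the kernels

Condition on $Q$. Define $\hat K_0=K_0$ and $\hat K_l=t_W\hat K_{l-1}+\Phi Q_{L+1-l}^{-1}\Phi^\top/N$. The matrices $\bar K_l$ obey the same recursion with $T^k$ in place of $Q_k$, so

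$$e^{-\rho_1}\bar K_l\preceq\hat K_l\preceq e^{\rho_1}\bar K_l .\tag{14}$$

**One direction.** Fix $\xi\in\mathbb R^P$. By Eq. (4), the sequence $k_l=\xi^\top K_l\xi$ has the law of the solution of

$$k_l=\chi_lk_{l-1}+\xi^\top\Phi Q_{L+1-l}^{-1}\Phi^\top\xi/N,$$

with independent $\chi_l\sim\chi^2_{N-C}/N$. Unrolling gives a sum of nonnegative terms. Each differs from the corresponding term of $\xi^\top\hat K_l\xi$ by a product of consecutive factors $\chi_m/t_W$. For all $l$, $k_l$ is thus within a factor $e^V$ of $\xi^\top\hat K_l\xi$, where

$$V=2\max_{l\le L}\Big|\sum_{m\le l}\log(\chi_m/t_W)\Big| .$$

As $\mathbb E\log\chi_m=\log t_W$, the variable $V$ is controlled by Eq. (10). Its law does not depend on $\xi$ or $Q$.

**Traces.** A Gaussian quadratic form is at least its mean with probability at least $1/60$. To see this, let $Z$ be the centered form, normalized to variance one (the constant case is trivial). Diagonalizing gives $\mathbb EZ^4\le15$. Hölder's inequality then gives $15^{-1/2}\le\mathbb E|Z|=2\mathbb EZ_+\le2\,\mathbb P(Z\ge0)^{1/2}$.

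Let $\mathcal E_x$ be the event that $\operatorname{Tr}(AD)>0$ for one of the matrices $D=K_l-e^x\hat K_l$ or $D=e^{-x}\hat K_l-K_l$ with $l\le L$. Draw $\xi\sim\mathcal N(0,A)$ independently. On $\mathcal E_x$, the corresponding form $\xi^\top D\xi$ has positive mean, so it is positive with probability at least $1/60$. For each fixed $\xi$, the probability that any of these forms is positive is at most $\mathbb P(V>x)$. Fubini's theorem yields

$$\mathbb P(\mathcal E_x\mid Q)\le60\,\mathbb P(V>x).$$

By Eq. (9), this is at most $e^{-u}/2$ for $x=\varepsilon/2$. Together with Eq. (14) and App. B.5, it proves Theorem 1. ∎

## C Proofs of the corollaries

### C.1 Proof of Corollary 1

For NC1, apply Theorem 1 with $A=P_W$ and $A=P_B$. If $F=Y$, then $P_W\Phi=0$, and Eq. (6) gives Eq. (7).

Now fix $l$. Let $s_j$ be row $j$ of $\widetilde S$, scaled so that $s_j^\top\bar K_ls_j=1$. Apply the theorem to $A=\xi\xi^\top$ for all $\xi=s_j\pm s_{j'}$. Since $\xi^\top\bar K_l\xi\le4$, polarization gives $|s_j^\top(K_l-\bar K_l)s_{j'}|\le c\varepsilon$. Also $s_j^\top K_ls_j\in[e^{-\varepsilon},e^\varepsilon]$. The cosines of the class means therefore change by at most $c\varepsilon$, which proves the claim for NC2.

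In NC3, the numerators of Eq. (2) are fixed by $F$, the denominators change by a factor of at most $e^\varepsilon$, and the true summands lie in $[-1,1]$. ∎

### C.2 Proof of Corollary 2

Exchangeability makes $\mathbf 1$ an eigenvector of $XX^\top$. Hence $x_*$ is the mean input, $\beta=\mathbf 1_C/C$, and $\gamma$ is constant. Also $p/N\to0$, so $N_*/N\to1$ and $\varepsilon\to0$ for fixed $u$.

The vector $\mathbf 1_C$ is an eigenvector of $M$ and does not contribute to Eq. (7). On its orthogonal complement, $M$ equals $\mu I$ and $\|P_B\phi_i\|^2=\mu\lambda_B$. Since $\operatorname{Tr}(P_BK_0)=(C-1)\lambda_B$, this gives Eq. (8).

Write $t=1+y_L/L$. Eq. (5) becomes $(y_L+p\tau)(1+y_L/L)^L=\mu\tau$, which forces $-p\tau\le y_L\le\mu\tau$. Thus $y_L$ converges to the unique solution $y$ of $(y+\alpha)e^y=\delta$, and $r\tau\to y+\alpha$. As $t_W^L\to1$, Eq. (8) equals

$$1+\frac{r\tau}{t_W}\,\frac1L\sum_{m=0}^{l-1}(t/t_W)^m\ \to\ 1+(y+\alpha)\int_0^se^{vy}\,dv .$$

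At $s=1$ the limit is $1+\delta\int_0^1e^{-vy}dv$. It increases strictly with $\alpha$, because $y$ decreases strictly. At $\alpha=0$ it equals $e^{W_0(\delta)}$, the reciprocal of the limit of Eq. (1). ∎

### C.3 Proof of Corollary 3

Put $\bar r=N/g-N+P>0$. By Eq. (5), $gt_i=1+g(r_i-\bar r)/N$. Moreover $r_i(gt_i)^L$ equals the $i$th eigenvalue of the fixed matrix $Y^\top K_0^{-1}Y\succ0$. Hence $r_i$ lies between that eigenvalue and $\bar r$.

**(a)** Here $\bar r$ is fixed, so $r_i\asymp1$ and $(gt_i)^k\asymp1$ uniformly in $k\le L$. It follows that eventually $N_*\ge N/3$, that $\Lambda=O(1)$, and that $\varepsilon=O(\tau^{3/4})$ for fixed $u$. By Eqs. (6) and (7),

$$\mathrm{NC}_1^{(0)}\big/\overline{\mathrm{NC}}{}_1^{(l)}\asymp1+\frac1N\sum_{m=1}^l(g\,t_W)^{-m}.$$

Let $z=\max\{1,(g\,t_W)^{-1}\}$, which satisfies $z^N=O(1)$ in both cases. The right-hand side is at most $(1+\tau)z^l$. It is also at least a constant times $z^l$: keep the last $N$ terms of the sum if $l\ge N$, and the leading $1$ otherwise. Its logarithm is thus $l\log z+O(\log\tau)$, and Corollary 1 gives the claim.

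**(b)** Now $|\log(gt_i)|=O((\log N)/L)\to0$, so $T\to I/g$ and $\varepsilon\to0$. Also $t_W^L\to1$ and $Ng^L\to0$. By Eq. (6),

$$Ng^L\bar K_L\to\frac g{1-g}\,YY^\top .$$

Since $P_WY=0$ and $\widetilde SY=H_C$, the predicted NC1 and NC2 tend to zero. Each predicted cosine in Eq. (2) tends to $(g^{-1}\cdot\frac g{1-g})^{-1/2}=\sqrt{1-g}$. Corollary 1 again applies. ∎

## D Proof of Proposition 2

In this appendix, constants may depend on all quantities fixed in the proposition, and $\|\cdot\|_q$ is the $L^q$ norm. Let $\Theta=\log\mathrm{NC}_1^{(L)}$ and $\bar\Theta=\mathbb E\Theta$.

Since $t_i\ge1-P/N$ and $L\le\tau_0N$, we have $\operatorname{Tr}(A\bar K_l)\asymp1$ for $A\in\{P_W,P_B,I\}$, and $\varepsilon\le c(\sqrt{\tau u}+u/N)$. Integrating the tail bound of Theorem 1 gives, for large $N$,

$$|\bar\Theta|\le c,\qquad\|\Theta-\bar\Theta\|_4\le c\sqrt\tau,\qquad\max_l\|\operatorname{Tr}K_l\|_8\le c .\tag{15}$$

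With $s=1-C/N$, Eq. (4) reads $K_l=sK_{l-1}+\Delta_l+\Phi Q_{L+1-l}^{-1}\Phi^\top/N$, where the $\Delta_l$ are martingale differences given $Q$. For symmetric $A$, the conditional variance of $\operatorname{Tr}(A\Delta_l)$ is $(2s/N)\operatorname{Tr}[(AK_{l-1})^2]$.

We have $K_l-K_0\succeq\sum_{m\le l}(\Delta_m-\frac CNK_{m-1})$. By Eq. (15), the Frobenius norm of this sum has $L^2$ norm at most $c\sqrt{l/N}$. All these matrices vanish on the null space of $K_0$. Hence $K_l\succeq K_0/2$ with probability at least $1/2$ whenever $l\le N/c$.

Take $A=P_W-e^{\bar\Theta}P_B$, whose range lies in that of $K_0$. If $K_l\succeq K_0/2$, then $\operatorname{Tr}[(AK_l)^2]\ge\frac14\operatorname{Tr}[(AK_0)^2]\ge1/c$. Orthogonality of the martingale differences gives

$$\mathbb E[\operatorname{Tr}(AK_L)^2]\ge\frac{2s}N\sum_{l=1}^Ls^{2(L-l)}\,\mathbb E\operatorname{Tr}[(AK_{l-1})^2]\ge\tau/c .$$

On the other hand,

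$$|\operatorname{Tr}(AK_L)|=\operatorname{Tr}(P_BK_L)\,|e^\Theta-e^{\bar\Theta}|\le c\operatorname{Tr}(K_L)\,|\Theta-\bar\Theta| .$$

Hölder's inequality yields $\tau/c\le\|\Theta-\bar\Theta\|_2\,\|\Theta-\bar\Theta\|_4\,\|\operatorname{Tr}K_L\|_8^2$. By Eq. (15), $\operatorname{Var}\Theta\ge\tau/c$.

For every $x$, we therefore have $\mathbb E(\Theta-x)^2\ge\tau/c+(\bar\Theta-x)^2$ and $\mathbb E(\Theta-x)^4\le c[\mathbb E(\Theta-x)^2]^2$. The Paley–Zygmund inequality for $(\Theta-x)^2$ completes the proof. ∎

## E MAP kernels for an arbitrary input kernel

This appendix justifies the comparison in Section 3. Geometric interpolation of MAP kernels in linear networks goes back to [16]. For $g_b=\kappa=0$, the equations of [5] are

$$K^{(l)}=g_lK^{(l-1)}\mathcal T_l,\qquad\widetilde K^{(l-1)}=g_l\mathcal T_l\widetilde K^{(l)},\qquad\mathcal T_l=\big(I-\tfrac{2g_l}N\widetilde K^{(l)}K^{(l-1)}\big)^{-1},$$

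with terminal condition $2\widetilde K^{(L)}K^{(L)}=(K^{(L)})^{-1}YY^\top-CI$. Consider a solution with positive definite kernels, normalized as in Section 2 with $F=Y$.

Multiplying $\mathcal T_l^{-1}$ by $\mathcal T_l$ on either side gives

$$\mathcal T_l=I+\tfrac2N\widetilde K^{(l)}K^{(l)}=I+\tfrac2N\widetilde K^{(l-1)}K^{(l-1)} .$$

Thus every $\mathcal T_l$ equals $\mathcal T=sI+K_L^{-1}\Phi\Phi^\top/N$, with $s=1-C/N$, and $K_l=K_0\mathcal T^l$.

Put $T'=sI+\Phi^\top K_L^{-1}\Phi/N\succ0$, so that $\Phi^\top\mathcal T=T'\Phi^\top$. Then

$$M=\Phi^\top\mathcal T^LK_L^{-1}\Phi=N(T')^L(T'-sI),$$

which is Eq. (5) with $p$ replaced by $C$. Transposing $\Phi^\top K_L^{-1}K_{l-1}=\Phi^\top\mathcal T^{-(L+1-l)}$ gives $K_{l-1}K_L^{-1}\Phi=\Phi(T')^{-(L+1-l)}$. Therefore

$$K_l=sK_{l-1}+\tfrac1N\Phi(T')^{-(L+1-l)}\Phi^\top ,$$

whose solution is Eq. (6) with $t_W$ replaced by $1-C/N$. ∎
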